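\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ex}{\mathrm{ex}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The exact threshold for stable attacks on $\ell_1$-optimization\\ in the sparse regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $\ell_1$-minimization for an $m\times n$ Gaussian system whose $k$-sparse solution is chosen by an adversary who sees the matrix but has limited computing power. We take $m=\lceil 2ck\log(n/k)\rceil$, with $c$ fixed and with $k$ and $n/k$ large. In this regime the weak threshold is $c=1$, and the Donoho--Tanner guarantee for all sparse vectors requires $c>e$. We locate a new threshold between the two, at $c_*=1/\log(4/e)\approx2.5887$.

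For $c<c_*$, a greedy procedure with $O(mn)$ operations finds, with probability $1-e^{-\Omega(k)}$, a $k$-sparse vector that is not recovered. For $c>c_*$, the support of such a vector is found with vanishing probability by any algorithm whose output is stable under resampling of columns. This includes suitably normalized and rounded polynomials of degree $o(k)$. For $c_*<c<e$ unrecoverable vectors do exist, and the degree in the columns needed to find their supports is of order exactly $k$. For every $c>c_*$ we also determine the largest null-space constant that stable algorithms can reach, provided $\log(n/k)\le k^{o(1)}$. The same threshold holds for nonnegative vectors and for finding non-faces of Gaussian polytopes. The lower bounds concern the classes of algorithms just named, not all polynomial-time algorithms.
\end{abstract}

\noindent{\bf Index Terms: $\ell_1$-minimization; strong, sectional threshold; stable algorithms; low-degree hardness}.

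\section{Introduction}
\label{sec:intro}

Compressed sensing asks for a $k$-sparse solution (one with at most $k$ nonzero entries) of an under-determined system $A\x=\y$. Throughout, $A$ is an $m\times n$ matrix with i.i.d.\ standard normal entries and columns $\av_1,\dots,\av_n$. The standard method \cite{CRT,Donoho} is the linear program
\begin{equation}
\min\|\x\|_1\quad\mbox{subject to}\quad A\x=\y.\label{eq:l1}
\end{equation}
Its behavior on a support $S\subseteq[n]=\{1,\dots,n\}$ is governed by the \emph{null-space constant}
\[
\nu_A(S)=\sup\left\{\frac{\|\w_S\|_1}{\|\w_{S^c}\|_1}:\ A\w=0,\ \w\neq0\right\},
\]
where $\w_S$ agrees with $\w$ on $S$ and is zero elsewhere. Every $\x$ supported in $S$ is the unique solution of (\ref{eq:l1}) with $\y=A\x$ if and only if $\nu_A(S)<1$ \cite[Chapter 4]{FR}. We call $S$ \emph{bad} if $\nu_A(S)\ge1$.

Three thresholds are traditionally attached to (\ref{eq:l1}). The \emph{weak} threshold fixes the support and the signs of $\x$ before $A$ is drawn. The \emph{sectional} threshold fixes only the support. The \emph{strong} threshold lets both depend on $A$. Donoho \cite{Donoho} studied them through polytope angles, and Stojnic \cite{Sto09} through Gaussian comparison. In \cite{Sto13}, our starting point, Stojnic improved the sectional and strong bounds by a lifted comparison and traced their difficulty to the combinatorial search hidden in their definitions. Our benchmark is the following description of the sparse end of the phase diagram.

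\begin{theorem}[Weak and strong thresholds -- sparse limit \cite{DT}]
\label{thm:DT}
Let $m=\alpha n$, $k=\beta n$ and $n\to\infty$. As $\alpha\to0$, the weak and strong threshold values of $\beta$ satisfy
\[
\beta_w=(1+o(1))\frac{\alpha}{2\log(1/\alpha)},\qquad \beta_{str}\ge(1-o(1))\frac{\alpha}{2e\log(1/\alpha)}.
\]
\end{theorem}

We therefore set
\begin{equation}
L=\log(n/k),\qquad m=\lceil 2ckL\rceil,\label{eq:regime}
\end{equation}
with $c>0$ fixed. The two values in Theorem \ref{thm:DT} become $c=1$ and $c=e$. The phrase ``$k$ and $L$ large'' means that both exceed a constant depending only on the fixed parameters of the statement. This covers sublinear $k$, and also the linear regime $k=\beta n$ for all small $\beta$.

One pays the factor $e$ to be protected against signals that depend on $A$. But whoever produces such a signal has to carry out the combinatorial search emphasized in \cite{Sto13}. This suggests a fourth threshold: the number of equations beyond which bad supports, although they may exist, can no longer be \emph{found}.

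To define it, call any measurable map $A\mapsto\cS(A)\subseteq[n]$ an \emph{algorithm}. It may also use an independent random seed. It \emph{finds a bad set} if $|\cS(A)|\le k$ and $\cS(A)$ is bad. Let $A^\epsilon$ be obtained from $A$ by replacing each column, independently with probability $\epsilon$, by a fresh Gaussian column. A sequence of algorithms, with $k\to\infty$, is \emph{stable} if for some $\epsilon\to0$ with $\epsilon k\to\infty$,
\[
|\cS(A)\triangle\cS(A^\epsilon)|/k\to0\quad\mbox{in probability},
\]
the two runs sharing their seed. The condition $\epsilon k\to\infty$ cannot be dropped, because exhaustive search passes the test when $\epsilon k\to0$ (Lemma \ref{lem:exh}). Our result is the following.

\begin{center}
\textbf{Characterization of the $\ell_1$ threshold for stable algorithms:}\\[6pt]
\fbox{$\displaystyle\ c_*=\frac1{\log(4/e)},\qquad\mbox{that is,}\qquad m\sim\frac{2k\log(n/k)}{\log(4/e)}\approx5.177\,k\log(n/k).\ $}
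\end{center}

\noindent More precisely, assume (\ref{eq:regime}) with $L$ large and $k\to\infty$.
\begin{enumerate}
\item If $c<c_*$, a greedy procedure finds a bad set, and an unrecoverable vector on it, in $O(mn)$ operations with probability $1-e^{-\Omega(k)}$ (Theorem \ref{thm:attack}). The procedure is stable if $L\le k^{o(1)}$.
\item If $c>c_*$, then with probability tending to one every vector supported on the output of a stable algorithm is recovered, provided that output has size at most $k$. Recovery is robust to noise (Theorem \ref{thm:hard} and Corollary \ref{cor:stable}).
\item If $c_*<c<e$, bad sets of size at most $k$ exist with probability tending to one. To find one with probability $0.99$, degree of order $k$ in the columns of $A$ is necessary and sufficient (Theorem \ref{thm:degree}).
\end{enumerate}
The constant $c_*$ is one point on a curve. Put
\begin{equation}
F(r)=\int_0^r\frac{2t\,dt}{(1+t)^2}=2\log(1+r)-\frac{2r}{1+r},\qquad \rho_c=F^{-1}(1/c).\label{eq:F}
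\end{equation}
The greedy procedure reaches any null-space constant below $\rho_c$. For $c>c_*$, stable algorithms reach none above it. The equation $\rho_c=1$ gives $c=c_*$.

The search for unrecoverable vectors was studied numerically, with a greedy heuristic, by Dossal, Peyr\'e and Fadili \cite{DPF}. We know of no earlier rigorous threshold for it. Computing the worst null-space constant of an arbitrary matrix is NP-hard \cite{TP}, and there is evidence that certifying restricted isometry is hard on average \cite{DKWB}. Those results concern different tasks.

On the algorithmic side, our procedure is a weighted relative of the incremental greedy procedure of Gamarnik and Li \cite{GL} for large submatrices. From them we take the use of fresh groups of candidates at each stage. Their procedure is optimal among online algorithms \cite{BGG}, by the branching overlap gap method that Huang and Sellke \cite{HS1} developed for Lipschitz algorithms. In proportional dimensions, the vectors that algorithms can find in a random subspace are studied in \cite{MZ}, and are characterized for Lipschitz algorithms by a stochastic control problem in \cite{HSS}.

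Deriving low-degree lower bounds from stability goes back to \cite{GJW,Wein}. Bounds with vanishing success probability, and matching upper bounds by truncation, were introduced in \cite{HS2}, which also shows that stable local optima of spin glasses are hard to find. Our lower bound is close to that result in spirit, but it builds no path or tree of solutions. It uses a peeling process, similar to the one that defines cores in random constraint satisfaction \cite{AR}, together with small-set expansion.

Section \ref{sec:attack} presents the attack, and Section \ref{sec:hard} the matching lower bound. Section \ref{sec:degree} determines the degree of the search problem. Section \ref{sec:nonneg} treats nonnegative $\x$, and Section \ref{sec:conc} concludes.

\paragraph{Conventions and standard facts.}
The letter $C$ denotes positive constants that depend only on the fixed parameters. Terms $o(1)$ tend to zero as $\min(k,L)\to\infty$. We use three Gaussian facts (see \cite{DS,FR}).
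\begin{itemize}
\item A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
\item A $p\times p'$ standard Gaussian matrix with $p\ge p'$ has expected largest singular value at most $\sqrt p+\sqrt{p'}$, and expected smallest singular value at least $\sqrt p-\sqrt{p'}$.
\item The expected maximum $\mu_N$ of $N$ independent standard normals is asymptotic to $\sqrt{2\log N}$.
\end{itemize}
Every square-integrable $f(A)$ has an orthogonal (Efron--Stein) decomposition $f=\sum_{U\subseteq[n]}f_U$, where $f_U$ depends only on the columns in $U$ and $f_\emptyset=Ef$. It satisfies \cite[Chapter 8]{OD}
\begin{equation}
E\langle f(A),f(A^\epsilon)\rangle=\sum_U(1-\epsilon)^{|U|}E\|f_U\|_2^2.\label{eq:ES}
\end{equation}
Finally, (\ref{eq:F}) gives, for $0\le r\le r'$,
\begin{equation}
\frac{r'^2-r^2}{(1+r')^2}\le F(r')-F(r)\le\frac{r'^2-r^2}{(1+r)^2}.\label{eq:Finc}
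\end{equation}

\section{Attacking $\ell_1$-minimization}
\label{sec:attack}

We use the first half of the columns to build a sparse $\x$ for which $\|A\x\|_2/\|\x\|_1$ is small. The second half then provides a cheaper representation of $A\x$.

\subsection{Lower-bounding $\nu_A(S)$}
\label{sec:greedy}

We begin with the second half, where a standard net argument applies.

\begin{lemma}
\label{lem:ball}
Fix $c>0$ and $\theta\in(0,1)$. For $k$ and $L$ large, with probability at least $1-e^{-k}$, the convex hull of $\{\av_i:i>n/2\}$ contains the ball of radius $(1-\theta)\sqrt{2L}$ about the origin.
\end{lemma}

\begin{proof}
From these columns form $h=\lceil kL^2\rceil$ disjoint groups of size $N=\lfloor n/(2h)\rfloor$. Then $\mu_N=(1+o(1))\sqrt{2L}$. Let $\Phi(\vv)$ be the average, over the groups, of the largest $\langle\av_i,\vv\rangle$ in the group. The function $\Phi$ is sublinear and is at most the support function of the hull.

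For a unit $\vv$, $\Phi(\vv)$ has mean $\mu_N$ and is $h^{-1/2}$-Lipschitz in $A$. Take a $\theta/4$-net of the sphere with at most $(12/\theta)^m$ points. Then $|\Phi-\mu_N|\le1$ on the net, except with probability $2(12/\theta)^me^{-h/2}\le e^{-k}$. By sublinearity the maximum $M$ of $\Phi$ on the sphere satisfies $M\le\mu_N+1+\theta M/4$, so $M\le2\mu_N$. The minimum is then at least $\mu_N-1-\theta M/4\ge(1-\theta)\sqrt{2L}$.
\end{proof}

On this event, for every $\x$ there is an $\x'\ge0$, supported on indices above $n/2$, with
\begin{equation}
A\x'=A\x,\qquad \|\x'\|_1=\frac{\|A\x\|_2}{(1-\theta)\sqrt{2L}}.\label{eq:competitor}
\end{equation}

We now build $\x$. Fix $0<\rho<\rho_c$ and choose $c_1>c$ with $F(\rho)<1/c_1$. For an integer $J$ put $\kappa=c_1J$ and
\begin{equation}
r_0=0,\qquad r_j^2=r_{j-1}^2+(1+r_{j-1})^2/\kappa.\label{eq:rec}
\end{equation}
Since $1+r_j\le(1+r_{j-1})(1+\kappa^{-1/2})$, (\ref{eq:Finc}) gives $F(r_J)\ge c_1^{-1}(1+\kappa^{-1/2})^{-2}$. Fix $J$ so large that $r_J>\rho$.

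Define positive numbers by $s_1=1$, $u_1=\sqrt\kappa$ and, for $2\le j\le J$,
\begin{equation}
s_j=\frac{(1+r_{j-1})u_{j-1}}{1+r_{j-1}+\kappa r_{j-1}},\qquad u_j^2=(u_{j-1}-s_j)^2+\kappa s_j^2.\label{eq:weights}
\end{equation}
The vectors $(u_{j-1}-s_j,\sqrt\kappa s_j)$ and $(r_{j-1},(1+r_{j-1})/\sqrt\kappa)$ point in the same direction. Their norms are $u_j$ and $r_j$, and their inner product is $r_{j-1}u_{j-1}+s_j$. Since $r_1u_1=s_1$, induction gives
\begin{equation}
s_1+\dots+s_j=r_ju_j.\label{eq:sum}
\end{equation}

\paragraph{The greedy procedure.}
Let $h=\lfloor ck/\kappa\rfloor$ and $N=\lfloor n/(2k)\rfloor$. Among the indices $i\le n/2$ fix $Jh$ disjoint groups of size $N$, and assign $h$ groups to each of $J$ stages.
\begin{itemize}
\item At stage $1$, select the first index of each of its groups.
\item At stage $j\ge2$, select from each of its groups the index that minimizes $\langle\av_i,\vv_{j-1}\rangle$.
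\item An index selected at stage $j$ gets the value $\x_i=s_j/h$. The vector $\vv_j$ is the sum of $\x_i\av_i$ over the indices selected at stages $1,\dots,j$.
\end{itemize}
All other entries of $\x$ are zero. Thus $A\x=\vv_J$, the support has size $Jh\le(c/c_1)k$, and $\|\x\|_1=r_Ju_J$ by (\ref{eq:sum}).

The columns of stage $j$ are independent of $\vv_{j-1}$, and the selection looks only at their components along $\vv_{j-1}$. Hence for $j\ge2$,
\[
\|\vv_j\|_2^2=(\|\vv_{j-1}\|_2-s_j\xi_j)^2+s_j^2X_j/h.
\]
Here $\xi_j$ is an average of $h$ independent maxima of $N$ standard normals, and $X_j$ is chi-square with $m-1$ degrees of freedom. Also $\|\vv_1\|_2^2=X_1/h$, with $X_1$ chi-square with $m$ degrees of freedom.

By concentration, with probability at least $1-e^{-k/C}$ we have $|\xi_j-\mu_N|\le1$ and $|\sqrt{X_j}-\sqrt m|\le\sqrt k$ for all $j$. Now $\mu_N=(1+o(1))\sqrt{2L}$ and $m/h=(1+o(1))2\kappa L$. Comparing with (\ref{eq:weights}), we obtain
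\begin{equation}
\|\vv_j\|_2=(u_j+o(1))\sqrt{2L}\quad(1\le j\le J),\qquad \frac{\|A\x\|_2}{\|\x\|_1}=\frac{(1+o(1))\sqrt{2L}}{r_J}.\label{eq:greedyout}
\end{equation}
This proves the first half of the characterization.

\begin{theorem}[Threshold for stable algorithms -- attack]
\label{thm:attack}
Fix $c>0$ and $0<\rho<\rho_c$. Assume (\ref{eq:regime}) with $k$ and $L$ large. The greedy procedure uses $O(mn)$ arithmetic operations and returns a $k$-sparse $\x\ge0$. With probability at least $1-e^{-k/C}$ there is an $\x'\ge0$, with support disjoint from that of $\x$, such that
\[
A\x'=A\x\quad\mbox{and}\quad\rho\|\x'\|_1<\|\x\|_1.
\]
In that case $\nu_A(\mathrm{supp}\,\x)>\rho$. If $c<c_*$ one may take $\rho=1$, and then $\x$ does not solve (\ref{eq:l1}) with $\y=A\x$.
\end{theorem}

\begin{proof}
Combine (\ref{eq:greedyout}) with (\ref{eq:competitor}), choosing $\theta$ so that $(1-\theta)r_J>\rho$. The vector $\x-\x'$ lies in the null space of $A$.
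\end{proof}

\section{Lifting the strong threshold for stable algorithms}
\label{sec:hard}

In this section $c>c_*$ and $\rho_c<\rho<1$. Call $S$ \emph{$\rho$-safe} for $A$ if
\begin{equation}
\|\z_S\|_1\le\rho\|\z_{S^c}\|_1+\|A\z\|_2/\sqrt L\qquad\mbox{for all }\z\in\R^n.\label{eq:safe}
\end{equation}
A $\rho$-safe set has $\nu_A(S)\le\rho$, so it is not bad.

In the greedy procedure each new column has correlation about $\sqrt{2L}$ with a direction spanned by earlier columns. We show that any set assembled in small blocks with no larger correlations is safe. An unsafe set must therefore overlap a \emph{rigid} set, from which no such block can be removed. We then show that nearby supports usually see exactly the same rigid sets. This divides the inputs on which an algorithm succeeds into exponentially small classes, and resampling almost always leaves such a class.

We first fix the constants. Choose $\bar\rho\in(\rho_c,\rho)$, so that $F(\bar\rho)>1/c$. Choose $0<\theta\le\min(\bar\rho,1/10)$ so small that, with $c'=(1-\theta)^2c/(1+\theta)-4\theta^2$,
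\begin{equation}
\theta^2+\frac{(1+\theta)^2}{c'}\le F(\bar\rho),\qquad\frac{\bar\rho+\theta}{1-\theta}\le\rho.\label{eq:theta}
\end{equation}
Then set, in this order,
\begin{gather*}
K=\lceil6/\theta\rceil,\qquad\gamma=\frac{\theta^4}{128},\qquad\zeta=\frac{\theta^2\gamma}{K+1},\qquad I=\lceil4K/\zeta\rceil,\qquad R=3^I,\\
q=\lceil2(K+2)/\gamma\rceil,\qquad Q=2^q,\qquad\eta=\min\left(\frac1{3R},\frac1{2q}\right).
\end{gather*}
All of them depend only on $c$ and $\rho$.

\subsection{A pool of columns}

Let $\Omega=[n]\times[Q]$, and let $\av_\omega$, $\omega\in\Omega$, be independent standard Gaussian vectors in $\R^m$. Each $\sigma\in[Q]^n$ selects a matrix $A_\sigma$ whose $i$th column is $\av_{(i,\sigma_i)}$. Put
\[
\lambda=\sqrt{2(1+\theta)L},\qquad\bv_\omega=\av_\omega/\lambda,
\]
and let $B$ be the matrix with columns $\bv_\omega$, $\omega\in\Omega$. Note that $m/\lambda^2\ge ck/(1+\theta)\ge k$. For $U\subseteq\Omega$, let $V(U)$ be the set of unit vectors in the span of $\{\bv_\omega:\omega\in U\}$.

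An \emph{expansion} enlarges a set in a sequence of steps. Each step adds to the current set $U$ a possibly empty set $D\subseteq\Omega\setminus U$, in one of two ways.
\begin{itemize}
\item A \emph{free step} adds any $D$ with $|D|\le3\eta k$. Its gain is $|D|$.
\item A \emph{correlated step} chooses $\vv\in V(U)$ and adds a set $D$ on which $|\langle\bv_\omega,\vv\rangle|\ge1$. Its gain is $\sum_{\omega\in D}\langle\bv_\omega,\vv\rangle^2$.
\end{itemize}
The gain of an expansion is the sum of the gains of its steps. Every added element contributes at least $1$.

\begin{lemma}
\label{lem:pool}
For $k$ and $L$ large, the following hold with probability at least $1-e^{-k}$.
\begin{enumerate}
\item[(a)] If $\z\in\R^\Omega$ has at most $\theta^2k$ nonzero entries, then
\[
(1-\theta)\sqrt m\|\z\|_2\le\lambda\|B\z\|_2\le(1+\theta)\sqrt m\|\z\|_2.
\]
\item[(b)] Every expansion with at most $R$ steps, started from a set of size at most $k$, has gain at most $Kk$.
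\end{enumerate}
\end{lemma}

\begin{proof}
(a) There are at most $\exp((1+o(1))\theta^2kL)$ supports of size $\lfloor\theta^2k\rfloor$. Each violates the bound with probability at most $2\exp(-\theta^2(\sqrt m-\sqrt k)^2/2)=\exp(-(c-o(1))\theta^2kL)$. As $c>2$, the total is at most $e^{-k}/2$.

(b) Suppose that some expansion has larger gain. Add its elements one at a time, and stop as soon as the gain exceeds $Kk$. The result is again an expansion, and its final set has at most $(K+2)k$ elements. Its free steps gain at most $3\eta kR\le k$. So its correlated steps gain more than $(K-1)k$.

Pad it with empty free steps to length $R$. Its \emph{pattern} consists of the initial set $U_0$, the added sets $D_1,\dots,D_R$, and the types of the steps. The number of patterns is at most
\[
2^R(R+1)^{(K+2)k}\left(\frac{eQn}{(K+2)k}\right)^{(K+2)k}=\exp((K+2+o(1))kL).
\]

Fix a pattern. For a correlated step $t$, apply Gram--Schmidt to the columns present before that step. Let $G_t$ be the matrix of inner products between the resulting basis and the vectors $\av_\omega$, $\omega\in D_t$. Given all earlier columns, $G_t$ is standard Gaussian. Its dimensions are almost surely constant and at most $(K+2)k$. So the $G_t$ are independent standard Gaussian matrices.

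Step $t$ gains at most $\|G_t\|^2/\lambda^2$, where $\|\cdot\|$ is the operator norm. The variable $Z=(\sum_t\|G_t\|^2)^{1/2}$ is $1$-Lipschitz in these matrices, and $EZ\le2R\sqrt{(K+2)k}=o(\sqrt{kL})$. Therefore
\[
P\big(Z^2>\lambda^2(K-1)k\big)\le\exp\big(-((1+\theta)(K-1)-o(1))kL\big).
\]
Since $(1+\theta)(K-1)\ge K+4$, the sum over patterns is at most $e^{-k}/2$.
\end{proof}

Through Lemma \ref{lem:classes}, the pool is fixed and satisfies (a) and (b).

We record a standard consequence of (a), obtained as in \cite{CRT}. Let $h=\lfloor\theta^2k\rfloor\ge\theta^2k/2$. Split any $\z\in\R^\Omega$ into blocks $\z^1,\z^2,\dots$ of $h$ entries, in decreasing order of magnitude. Then $\sum_{j\ge2}\|\z^j\|_2\le\|\z\|_1/\sqrt h$. By (a),
\[
(1-\theta)\|\z^1\|_2\le\|B\z\|_2/\sqrt k+(1+\theta)\|\z\|_1/\sqrt h.
\]
Together these give
\begin{equation}
\sqrt k\|\z\|_2\le\frac4\theta\|\z\|_1+2\|B\z\|_2\qquad\mbox{for all }\z\in\R^\Omega.\label{eq:spread}
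\end{equation}

\subsection{Upper-bounding $\nu_A(S)$}

For disjoint $D,U\subseteq\Omega$ define the \emph{excess}
\[
\ex(D\mid U)=\sup_{\vv\in V(U)}\ \sum_{\omega\in D:\ |\langle\bv_\omega,\vv\rangle|\ge1}\langle\bv_\omega,\vv\rangle^2,
\]
with $\ex(D\mid\emptyset)=0$. It is nondecreasing in both sets. If $\ex(D\mid U)\le\zeta k$, then applying Cauchy--Schwarz to the terms with $|\langle\bv_\omega,\vv\rangle|\ge1$ gives
\begin{equation}
|\langle\vv,B\z_D\rangle|\le\|\z_D\|_1+\sqrt{\zeta k}\|\z_D\|_2\qquad\mbox{for all }\vv\in V(U),\ \z\in\R^\Omega.\label{eq:corr}
\end{equation}
We need two kinds of sets.
\begin{itemize}
\item $W\subseteq\Omega$ is \emph{closed} if $\ex(\Omega\setminus W\mid W)\le\zeta k$.
\item $T\subseteq\Omega$ is \emph{rigid} if $\ex(D\mid T\setminus D)>\zeta k$ for every $D\subseteq T$ with $\gamma k\le|D|\le\theta^2k$.
\end{itemize}
Sets with fewer than $\gamma k$ elements are vacuously rigid. The next lemma shows that the recursion (\ref{eq:rec}) cannot be beaten without a large rigid set.

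\begin{lemma}
\label{lem:peel}
Let $S\subseteq W\subseteq\Omega$, where $|S|\le k$, $|W|\le(K+1)k$ and $W$ is closed. Suppose that every rigid $T\subseteq W$ has $|T\cap S|\le2\gamma k$. Then
\begin{equation}
\|\z_S\|_1\le\rho\|\z_{\Omega\setminus S}\|_1+\lambda\|B\z\|_2/\sqrt L\qquad\mbox{for all }\z\in\R^\Omega.\label{eq:poolsafe}
\end{equation}
\end{lemma}

\begin{proof}
Start from $W$. While the current set is not rigid, remove a block $D$ that witnesses this. Read backwards, the process gives a rigid set $T_0$ and sets $T_j=T_{j-1}\cup D_j$ with $T_J=W$, where
\[
\gamma k\le|D_j|\le\theta^2k,\qquad\ex(D_j\mid T_{j-1})\le\zeta k.
\]
The number of blocks satisfies $J\le(K+1)/\gamma$, so $J\zeta\le\theta^2$. Put $k_j=|D_j\cap S|$ and define, for this proof,
\[
t_j=\frac{\sqrt{k_j}+\sqrt{\zeta k}}{\sqrt{c'k}},\qquad r_0=\theta,\qquad r_j^2=r_{j-1}^2+(1+r_{j-1})^2t_j^2.
\]
The triangle inequality in $\R^J$ gives $\sum_jt_j^2\le(1+\theta)^2/c'$. By (\ref{eq:Finc}) and (\ref{eq:theta}),
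\[
F(r_J)\le\theta^2+\sum_jt_j^2\le F(\bar\rho).
\]
Hence $r_j\le\bar\rho$ for all $j$.

Fix $\z$, and let
\[
u_j=\|B\z_{T_j}\|_2,\qquad Y_j=\|\z_{T_j\cap S}\|_1-\bar\rho\|\z_{T_j\setminus S}\|_1.
\]
We claim that $Y_j\le r_ju_j$. For $j=0$ we use $|T_0\cap S|\le2\gamma k$, the identity $\sqrt{2\gamma}=\theta^2/8$, and (\ref{eq:spread}):
\[
Y_0\le2\|\z_{T_0\cap S}\|_1-\theta\|\z_{T_0}\|_1\le\frac{\theta^2}4\sqrt k\|\z_{T_0}\|_2-\theta\|\z_{T_0}\|_1\le\frac{\theta^2}2u_0\le r_0u_0.
\]

For the induction step write $D=D_j$, $r=r_{j-1}$, and
\[
\ell=\|\z_D\|_1+\sqrt{\zeta k}\|\z_D\|_2\le2\theta\sqrt k\|\z_D\|_2.
\]
By (\ref{eq:corr}) and Lemma \ref{lem:pool}(a),
\begin{equation}
u_j^2\ge u_{j-1}^2-2u_{j-1}\ell+\frac{(1-\theta)^2ck}{1+\theta}\|\z_D\|_2^2\ge(u_{j-1}-\ell)^2+c'k\|\z_D\|_2^2.\label{eq:step}
\end{equation}
On the other hand, since $r\le\bar\rho$ and $\|\z_{D\cap S}\|_1\le\sqrt{k_j}\|\z_D\|_2$,
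\begin{align*}
Y_j&\le ru_{j-1}+\|\z_{D\cap S}\|_1-\bar\rho\|\z_{D\setminus S}\|_1\\
&=r(u_{j-1}-\ell)+(1+r)\|\z_{D\cap S}\|_1-(\bar\rho-r)\|\z_{D\setminus S}\|_1+r\sqrt{\zeta k}\|\z_D\|_2\\
&\le r|u_{j-1}-\ell|+(1+r)t_j\sqrt{c'k}\|\z_D\|_2.
\end{align*}
By Cauchy--Schwarz and (\ref{eq:step}), the last line is at most $r_ju_j$. This proves the claim, and so $Y_J\le\bar\rho u_J$.

Finally, write $B\z_W=B\z-B\z_{\Omega\setminus W}$. Since $W$ is closed, (\ref{eq:corr}) applies in the direction of $B\z_W$. Using also (\ref{eq:spread}) and $\sqrt\zeta\le\theta^2/4$, we get
\[
u_J\le\|B\z\|_2+\|\z_{\Omega\setminus W}\|_1+\sqrt{\zeta k}\|\z\|_2\le\|\z_{\Omega\setminus W}\|_1+\theta\|\z\|_1+(1+\theta)\|B\z\|_2.
\]
Therefore
\[
(1-\theta)\|\z_S\|_1\le(\bar\rho+\theta)\|\z_{\Omega\setminus S}\|_1+(1+\theta)\|B\z\|_2.
\]
Now (\ref{eq:poolsafe}) follows from (\ref{eq:theta}) and from $(1+\theta)/(1-\theta)\le\sqrt2\le\lambda/\sqrt L$.
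\end{proof}

\subsection{Rigid sets obstruct stable algorithms}

For a closed set $W$ define its \emph{label} to be the family
\[
\Lambda(W)=\{T\subseteq\Omega:\ T\mbox{ is rigid and }|T\setminus W|<\gamma k\}.
\]
The label turns approximate equality of closed sets into exact equality.

\begin{lemma}
\label{lem:gap}
If $W$ and $W'$ are closed and $|W\setminus W'|,|W'\setminus W|\le\zeta k$, then $\Lambda(W)=\Lambda(W')$.
\end{lemma}

\begin{proof}
Let $T\in\Lambda(W)$ and $D=T\setminus W'$. Then $|D|\le(\gamma+\zeta)k\le\theta^2k$. Since $T\setminus D\subseteq W'$, monotonicity gives
\[
\ex(D\mid T\setminus D)\le\ex(\Omega\setminus W'\mid W')\le\zeta k.
\]
Rigidity of $T$ now forces $|D|<\gamma k$. So $\Lambda(W)\subseteq\Lambda(W')$, and the other inclusion is symmetric.
\end{proof}

Next we attach closed sets to supports. Let $S\subseteq\Omega$ with $|S|\le k$. For $t\le R$, let $g_S(t)$ be the largest gain of a $t$-step expansion of $S$. The maximum is attained, because there are finitely many patterns and the admissible directions for each form a compact set. The function $g_S$ is nondecreasing and takes values in $[0,Kk]$.

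For $0\le j<I$, fix a $3^j$-step expansion of $S$ of maximal gain, and let $W_j(S)$ be its final set. Then $S\subseteq W_j(S)$ and $|W_j(S)|\le(K+1)k$. Say that $S$ is \emph{settled at $j$} if
\[
g_S(3^{j+1})-g_S(3^j)\le\zeta k.
\]

\begin{lemma}
\label{lem:closure}
Let $S,S'\subseteq\Omega$ have size at most $k$.
\begin{enumerate}
\item[(a)] For at least $I/2$ values of $j$, both $S$ and $S'$ are settled at $j$.
\item[(b)] If $S$ is settled at $j$, then $W_j(S)$ is closed.
\item[(c)] If both are settled at $j$ and $|S\setminus S'|,|S'\setminus S|\le3\eta k$, then $\Lambda(W_j(S))=\Lambda(W_j(S'))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The increments of $g_S$ sum to at most $Kk$. So each set is unsettled for at most $K/\zeta\le I/4$ values of $j$.

(b) Otherwise one more correlated step would gain more than $\zeta k$.

(c) Continue the chosen expansion of $S$ with a free step that adds $S'\setminus W_j(S)$. Then replay the chosen expansion of $S'$, omitting elements that are already present. The replayed steps are admissible because the spans can only be larger. This uses $2\cdot3^j+1\le3^{j+1}$ steps, and it gains at least $g_S(3^j)+|W_j(S')\setminus W_j(S)|$. Hence $|W_j(S')\setminus W_j(S)|\le\zeta k$. The same holds with $S$ and $S'$ exchanged, so Lemma \ref{lem:gap} applies.
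\end{proof}

Now fix a deterministic algorithm $\cS$. Say that it \emph{succeeds} on a matrix if its output has size at most $k$ and is not $\rho$-safe for that matrix. For $\sigma\in[Q]^n$, record the output on $A_\sigma$ as a subset of the pool:
\[
S_\sigma=\{(i,\sigma_i):i\in\cS(A_\sigma)\}.
\]
For each $j$, consider those $\sigma$ for which $\cS$ succeeds on $A_\sigma$ and $S_\sigma$ is settled at $j$. Divide them into \emph{$j$-classes} according to the label $\Lambda(W_j(S_\sigma))$.

\begin{lemma}
\label{lem:classes}
Every $j$-class has uniform measure at most $e^{-k}$ in $[Q]^n$.
\end{lemma}

\begin{proof}
Fix a member $\sigma^0$ of the class and let $W=W_j(S_{\sigma^0})$. Let $\sigma$ be any member. If $S_\sigma$ satisfied (\ref{eq:poolsafe}), then restricting $\z$ to the columns of $A_\sigma$ would give (\ref{eq:safe}). So by Lemma \ref{lem:peel} there is a rigid $T\subseteq W_j(S_\sigma)$ with $|T\cap S_\sigma|>2\gamma k$.

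This $T$ belongs to the common label, so $|T\setminus W|<\gamma k$. Hence $|S_\sigma\cap W|>\gamma k$. In particular, $\{(i,\sigma_i):i\in[n]\}$ contains a subset of $W$ with more than $\gamma k$ elements. For a uniform $\sigma$, a given such subset is contained with probability at most $Q^{-\gamma k}$. The measure of the class is therefore at most $2^{(K+1)k}2^{-q\gamma k}\le e^{-k}$.
\end{proof}

We can now state the main theorem.

\begin{theorem}[Threshold for stable algorithms -- matching bound]
\label{thm:hard}
Fix $c>c_*$ and $\rho_c<\rho<1$. There is an $\eta=\eta(c,\rho)>0$ such that the following holds under (\ref{eq:regime}) with $k$ and $L$ large. For every algorithm $\cS$ and every $0<\epsilon\le\eta$,
\[
P\big(\cS\mbox{ succeeds on both }A\mbox{ and }A^\epsilon,\ \ |\cS(A)\triangle\cS(A^\epsilon)|\le\eta k\big)\le4e^{-\eta\epsilon k}.
\]
Here success means that the output has at most $k$ elements and is not $\rho$-safe.
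\end{theorem}

\begin{proof}
By conditioning on the seed we may assume that $\cS$ is deterministic. Draw the pool and an independent uniform $\sigma\in[Q]^n$. Obtain $\sigma'$ by redrawing each coordinate uniformly, independently with probability $\epsilon'=\epsilon Q/(Q-1)$. The set $H=\{i:\sigma_i\ne\sigma'_i\}$ contains each index independently with probability $\epsilon$, and it is independent of $\sigma$ and of the pool. Thus $(A_\sigma,A_{\sigma'})$ has the law of $(A,A^\epsilon)$.

We discard two events. The pool violates Lemma \ref{lem:pool} with probability at most $e^{-k}$. By Chernoff's bound, the probability that $|\cS(A_\sigma)|\le k$ and $|\cS(A_\sigma)\cap H|>2\eta k$ is at most $e^{-\eta k/3}$.

On what remains of the event in the theorem, $|S_\sigma\setminus S_{\sigma'}|$ and $|S_{\sigma'}\setminus S_\sigma|$ are at most $3\eta k$. By Lemma \ref{lem:closure}, $\sigma$ and $\sigma'$ then lie in a common $j$-class for at least half of the values of $j$.

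We bound the probability of this for a fixed pool and a fixed $j$. Identify $[Q]^n$ with $\{0,1\}^{qn}$, viewed as $n$ blocks of $q$ bits. Let $\phi$ be the indicator of a class, $\mu$ its measure, and $\hat\phi(U)$ its Walsh coefficients. The Bonami--Beckner inequality \cite[Chapter 9]{OD} states that
\[
\sum_U\tau^{|U|}\hat\phi(U)^2\le\mu^{2/(1+\tau)}\qquad(0\le\tau\le1).
\]
Our resampling multiplies the character indexed by $U$ by $(1-\epsilon')^b$, where $b\ge|U|/q$ is the number of blocks that $U$ meets. This factor is at most $\tau^{|U|}$ for $\tau=1-\epsilon/q$. So, by Lemma \ref{lem:classes},
\[
E\phi(\sigma)\phi(\sigma')\le\mu^{1+\epsilon/(2q)}\le\mu\,e^{-\epsilon k/(2q)}.
\]
Summing over the classes, $\sigma$ and $\sigma'$ share a $j$-class with probability at most $e^{-\epsilon k/(2q)}$.

Averaging over $j$, the probability in the theorem is at most $e^{-k}+e^{-\eta k/3}+2e^{-\epsilon k/(2q)}\le4e^{-\eta\epsilon k}$.
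\end{proof}

\begin{corollary}[Recovery against stable adversaries]
\label{cor:stable}
In the setting of Theorem \ref{thm:hard}, the success probability $p$ of $\cS$ satisfies
\begin{equation}
p^2\le P\big(|\cS(A)\triangle\cS(A^\epsilon)|>\eta k\big)+4e^{-\eta\epsilon k}.\label{eq:p}
\end{equation}
Thus $p\to0$ for stable algorithms. If such an algorithm outputs a set $S$ of size at most $k$, then the following holds with probability tending to one. For all $\x\in\R^n$, $\delta\ge0$ and $\y$ with $\|\y-A\x\|_2\le\delta$, every minimizer $\hat\x$ of the $\ell_1$ norm subject to $\|\y-A\hat\x\|_2\le\delta$ obeys
\[
\|\hat\x-\x\|_1\le\frac{2(1+\rho)}{1-\rho}\|\x_{S^c}\|_1+\frac{4\delta}{(1-\rho)\sqrt L}.
\]
\end{corollary}

\begin{proof}
Apply (\ref{eq:ES}) to the indicator of success, and Jensen's inequality to the seed. This shows that $\cS$ succeeds on both $A$ and $A^\epsilon$ with probability at least $p^2$, which gives (\ref{eq:p}).

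For the last claim let $\z=\hat\x-\x$. Then $\|A\z\|_2\le2\delta$, and $\|\hat\x\|_1\le\|\x\|_1$ gives $\|\z_{S^c}\|_1\le\|\z_S\|_1+2\|\x_{S^c}\|_1$. By (\ref{eq:safe}),
\[
(1-\rho)\|\z_{S^c}\|_1\le2\|\x_{S^c}\|_1+2\delta/\sqrt L,\qquad\|\z\|_1\le(1+\rho)\|\z_{S^c}\|_1+2\delta/\sqrt L.
\]
Substituting the first inequality into the second finishes the proof.
\end{proof}

\noindent\textbf{Remark:} Theorem \ref{thm:hard} remains true for $m>\lceil2ckL\rceil$: define $B$ from the first $\lceil2ckL\rceil$ rows of the pool. For $m<\lceil2ckL\rceil$, the attack works after independent Gaussian rows are appended.

\medskip
Table \ref{tab:rho} lists the critical number of equations for several values of the null-space constant.

\begin{table}[ht]
\centering
\caption{Number of equations at which stable algorithms cease to reach $\nu_A(S)=\rho$}
\label{tab:rho}
\vspace{.1in}
\begin{tabular}{|c|c|c|c|c|c|}\hline
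$\rho$ & $1$ & $0.9$ & $0.75$ & $0.5$ & $0.25$\\\hline
$m/(kL)=2/F(\rho)$ & $5.18$ & $5.95$ & $7.63$ & $13.86$ & $43.21$\\\hline
\end{tabular}
\end{table}

\section{The degree needed to find a bad set}
\label{sec:degree}

A square-integrable $f:\R^{m\times n}\to\R^n$ has \emph{column degree} at most $d$ if $f_U=0$ whenever $|U|>d$. Equivalently, $f$ is a sum of functions of at most $d$ columns each. Every polynomial of degree $d$ in the entries of $A$ qualifies.

We view $f$ as an approximation to the indicator of a set with $k$ elements. Accordingly we normalize it by $E\|f\|_2^2\le Mk$, and we round it by
\[
\cS_f(A)=\{i:f_i(A)\ge\tau_i\},
\]
where the $\tau_i$ are independent and uniform on $[1/3,2/3]$.

\subsection{Upper-bounding the degree}

We first check that there is something to find when $c_*<c<e$. Donoho and Tanner \cite{DT} identified $e$ as the critical constant for the expected number of lost faces. We need existence with high probability. We obtain it from a second moment estimate followed by concentration, a device due to Frieze \cite{Frieze}.

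Fix $c<c_1<e$, and let $h=\lfloor ck/c_1\rfloor$ and $N=\lfloor n/(2k)\rfloor$. Take $h$ disjoint groups of size $N$ among the indices $i\le n/2$. A \emph{transversal} contains one index from each group. \emph{Exhaustive search} returns the transversal $S$ that minimizes $\|A\one_S\|_2$, together with $\x=\one_S$.

\begin{lemma}
\label{lem:exh}
For $k$ and $L$ large, with probability at least $1-e^{-k}$, exhaustive search returns an $\x$ with
\[
\|A\x\|_2\le\big(\sqrt{c_1/e}+o(1)\big)\sqrt{2L}\,\|\x\|_1.
\]
Its support satisfies $E|\cS(A)\triangle\cS(A^\epsilon)|\le4\epsilon k^2$.
\end{lemma}

\begin{proof}
Let $Z$ count the transversals with $\|A\one_S\|_2^2/h\le m/e$. By Cram\'er's theorem for chi-square variables, $EZ=N^he^{-m/(2e)+o(m)}$.

If two transversals share $th$ indices, their vectors $A\one_S/\sqrt h$ are standard Gaussian with correlation $t$. For any $s\ge0$, Markov's inequality shows that both are counted with probability at most
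\[
e^{sm/e}\big[(1+s(1+t))(1+s(1-t))\big]^{-m/2}.
\]
With $s=(e-1)/(1+t)$ this equals $e^{-m\Psi(t)/2}$, where
\[
\Psi(t)=1+\log\frac{e-(e-2)t}{1+t}-\frac{2(e-1)}{e(1+t)},\qquad\Psi'(t)=-\frac{4(e-1)^2\,t}{e(1+t)^2(e-(e-2)t)}.
\]
The derivative decreases on $[0,1]$, so $\Psi$ is concave there. As $\Psi(0)=2/e$ and $\Psi(1)=1/e$, we have $\Psi(t)\ge(2-t)/e$. Hence
\[
EZ^2\le N^h\sum_{j=0}^h\binom hjN^{h-j}e^{-m/e+mj/(2eh)}=N^{2h}e^{-m/e}\left(1+\frac{e^{m/(2eh)}}N\right)^h.
\]
Since $m/(2eh)=(c_1/e+o(1))L\le\log N$, the last factor is at most $2^h$. Therefore $P(Z>0)\ge(EZ)^2/EZ^2\ge e^{-o(m)}$.

The minimum $X=\min_S\|A\one_S\|_2/\sqrt h$ is $1$-Lipschitz in $A$. Its lower tail bound forces $EX\le\sqrt{m/e}+o(\sqrt m)$. Its upper tail bound gives $X\le EX+\sqrt{2k}$ with probability at least $1-e^{-k}$. As $m/h=(2c_1+o(1))L$, this is the first claim.

If neither $\cS(A)$ nor $\cS(A^\epsilon)$ contains a resampled index, the two minimizers coincide almost surely. Each contains one with probability at most $\epsilon h$. This gives the second claim.
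\end{proof}

The greedy procedure is far less sensitive.

\begin{lemma}
\label{lem:greedystable}
Consider the procedure of Section \ref{sec:greedy}, with $k$ and $L$ large and $L\le k$. For $\epsilon=1/\lceil L^{2^J}\rceil$, its support satisfies $E|\cS(A)\triangle\cS(A^\epsilon)|\le Ck/L$. Moreover, the procedure is stable whenever $L$ is large and $L\le k^{o(1)}$.
\end{lemma}

\begin{proof}
Let $\epsilon$ be arbitrary for now, and run the procedure on $A$ and on $A^\epsilon$. Let $p_j$ be the expected fraction of the groups of stage $j$ in which the two runs select different vectors. Thus $p_1=\epsilon$. Let $\varphi_j$ be the angle between the sums $\vv_j$ and $\vv_j'$ of the two runs.

A union bound over supports shows that, with probability at least $1-e^{-k}$,
\begin{equation}
\|A\z\|_2\le C\sqrt{kL}\|\z\|_2\qquad\mbox{for all $k$-sparse }\z.\label{eq:upper}
\end{equation}
Suppose that (\ref{eq:upper}) and (\ref{eq:greedyout}) hold for both matrices. If the runs differ in $N_i$ groups at stage $i$, then $\|\vv_j-\vv'_j\|_2\le C\sqrt L\sum_{i\le j}\sqrt{N_i/h}$, while $\|\vv_j\|_2\ge\sqrt L/C$. By Jensen's inequality,
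\[
E\varphi_j\le C\sum_{i\le j}\sqrt{p_i}+Ce^{-k/C}.
\]

Now condition on $\vv_j$ and $\vv'_j$, and consider a group of stage $j+1$. First keep the columns of $A$ and turn the direction from $\vv_j$ to $\vv'_j$. Project the group onto a plane containing both directions. The selected index changes only if an edge of the projected convex hull has its inner normal in the arc swept out. The hull of $N$ standard Gaussian points in the plane has $O(\sqrt{\log N})$ edges in expectation \cite{RS}. By rotation invariance, a change has probability at most $C\sqrt L\varphi_j$.

Next keep the direction $\vv'_j$ and pass from $A$ to $A^\epsilon$. The selected vector changes only if the old or the new winner has a resampled index. This has probability at most $2\epsilon$.

So $p_{j+1}\le2\epsilon+C\sqrt L\,E\varphi_j$. If $\epsilon\ge e^{-k/C}$, induction gives $p_j\le CL\epsilon^{2^{1-j}}$, and hence
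\[
E|\cS(A)\triangle\cS(A^\epsilon)|\le CkL\epsilon^{2^{1-J}}.
\]
The first claim follows, since $L\le k$ makes the stated $\epsilon$ admissible. For stability take $\epsilon=k^{-1/2}$.
\end{proof}

As in \cite{HS2}, insensitivity can be converted into low degree by truncation.

\begin{lemma}
\label{lem:trunc}
Fix $\theta\in(0,1)$, and let $k$ and $L$ be large. Suppose that a deterministic algorithm returns a nonzero $\x\ge0$ with support $\cS(A)\subseteq\{i\le n/2\}$, where $|\cS(A)|\le(1-\theta)k$ and $\|\x\|_\infty\le\|\x\|_1/(\theta k)$. Suppose also that
\[
\|A\x\|_2\le(1-\theta)\sqrt{2L}\|\x\|_1
\]
with probability at least $1-e^{-k/C}$. For an integer $d\ge1$, put $\Delta=E|\cS(A)\triangle\cS(A^{1/d})|/k$. Then there is an $f$ of column degree at most $d$, with $E\|f\|_2^2\le k$, such that $\cS_f$ finds a bad set with probability at least $1-C\Delta-Ce^{-k/C}$.
\end{lemma}

\begin{proof}
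Let $g=\one_{\cS(A)}$ and $f=\sum_{|U|\le d}g_U$. Then $E\|f\|_2^2\le k$, and (\ref{eq:ES}) gives
\[
k\Delta=2\sum_U\big(1-(1-1/d)^{|U|}\big)E\|g_U\|_2^2\ge E\|g-f\|_2^2.
\]
Every index in $\cS_f(A)\triangle\cS(A)$ has $|f_i-g_i|\ge1/3$. So for any constant $\delta>0$, we have $|\cS_f(A)\triangle\cS(A)|\le\delta k$ except with probability $9\Delta/\delta$.

On this event let $\tilde\x$ be the restriction of $\x$ to $\cS_f(A)$. Then $\|\x-\tilde\x\|_1\le\delta\|\x\|_1/\theta$. If (\ref{eq:upper}) holds, then also $\|A(\x-\tilde\x)\|_2\le C\sqrt{\delta L}\|\x\|_1/\theta$. For $\delta$ small enough we obtain $|\cS_f(A)|\le k$, $\tilde\x\neq0$, and
\begin{equation}
\|A\tilde\x\|_2\le(1-\theta/2)\sqrt{2L}\|\tilde\x\|_1.\label{eq:tilde}
\end{equation}
By (\ref{eq:competitor}) with $\theta/4$ in place of $\theta$, the vector $\tilde\x$ is not recovered. So $\cS_f(A)$ is bad.
\end{proof}

These lemmas and Corollary \ref{cor:stable} give the following theorem.

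\begin{theorem}[Degree of the search problem]
\label{thm:degree}
Fix $c>0$ and assume (\ref{eq:regime}) with $k$ and $L$ large. There is a constant $C=C(c)$ for which the following hold.
\begin{enumerate}
\item Let $c<c_*$ and $L\le k$. There is an $f$ of column degree at most $L^C$, with $E\|f\|_2^2\le k$, such that $\cS_f$ finds a bad set with probability at least $1-C/L$.
\item Let $c>c_*$ and $d,M\ge1$. For every $f$ of column degree at most $d$ with $E\|f\|_2^2\le Mk$, the probability that $\cS_f$ finds a bad set is at most $C\sqrt M\,(d/k)^{1/8}$.
\item Let $c<e$ and let $d\ge k$ be an integer. There is an $f$ of column degree at most $d$, with $E\|f\|_2^2\le k$, such that $\cS_f$ finds a bad set with probability at least $1-Ck/d-Ce^{-k/C}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For part 1, apply Lemma \ref{lem:trunc} to the greedy procedure with $\rho=1$, using (\ref{eq:greedyout}) and Lemma \ref{lem:greedystable}. For part 3, apply it to exhaustive search, using Lemma \ref{lem:exh}.

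For part 2, write $f=f(A)$ and $f'=f(A^\epsilon)$. By (\ref{eq:ES}), $E\|f-f'\|_2^2\le2d\epsilon Mk$. Given both matrices, index $i$ is rounded differently with probability at most $3|f_i-f'_i|$. This can happen only if $|f_i|+|f'_i|\ge1/3$. By Cauchy--Schwarz,
\[
E|\cS_f(A)\triangle\cS_f(A^\epsilon)|\le9E\sum_i|f_i-f'_i|\,(|f_i|+|f'_i|)\le26Mk\sqrt{d\epsilon}.
\]
Take $\rho=(1+\rho_c)/2$ and $\epsilon=(dk)^{-1/2}$, which is at most $\eta$ for large $k$. Markov's inequality and (\ref{eq:p}) give
\[
p^2\le\frac{26M}{\eta}(d/k)^{1/4}+4e^{-\eta\sqrt{k/d}}\le CM(d/k)^{1/4}.\qedhere
\]
\end{proof}

\section{Non-negative $\x$}
\label{sec:nonneg}

When $\x$ is known to be nonnegative, one solves
\begin{equation}
\min\|\x\|_1\quad\mbox{subject to}\quad A\x=\y,\quad\x\ge0.\label{eq:l1non}
\end{equation}
This program is closely related to the neighborliness of the Gaussian polytope $\mathcal P=\mathrm{conv}\{\av_1,\dots,\av_n\}$ \cite{DT}.

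Call $S$ \emph{positively bad} if some $\x\ge0$ supported in $S$ is not the unique solution of (\ref{eq:l1non}) with $\y=A\x$. Call $S$ a \emph{non-face} if $\mathrm{conv}\{\av_i:i\in S\}$ meets the interior of $\mathcal P$. Our attacks use only nonnegative vectors, while our lower bound allows all signs. Both variants therefore have the same threshold.

\begin{corollary}[Non-negative $\x$ and Gaussian polytopes]
\label{cor:nonneg}
Fix $c$, and assume (\ref{eq:regime}) with $L$ large and $k\to\infty$.
\begin{enumerate}
\item If $c<c_*$, then with probability at least $1-e^{-k/C}$ the greedy procedure finds a set of size at most $k$ that is both positively bad and a non-face.
\item If $c>c_*$, a stable algorithm finds a set of size at most $k$ of either kind with probability tending to zero.
\item Theorem \ref{thm:degree} holds with ``bad'' replaced by either notion.
\end{enumerate}
\end{corollary}

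\begin{proof}
In each of the positive results, the output contains the support of a nonzero $\x\ge0$ for which $A\x/\|\x\|_1$ lies strictly inside the ball of Lemma \ref{lem:ball}; see (\ref{eq:greedyout}) and (\ref{eq:tilde}). So the output is a non-face. The competitor in (\ref{eq:competitor}) is nonnegative, so the output is also positively bad.

For the negative results it suffices to show that a nonempty set $S$ with $\nu=\nu_A(S)<1$ is of neither kind. A nonnegative unique solution of (\ref{eq:l1}) is also the unique solution of (\ref{eq:l1non}), so $S$ is not positively bad.

Next, $|\sum_{i\in S}\w_i|\le\nu\|\w_{S^c}\|_1$ on the null space of $A$. By the Hahn--Banach theorem there is a $\z$ supported in $S^c$, with $\|\z\|_\infty\le\nu$, such that $\one_S-\z$ is orthogonal to the null space. Write $\one_S-\z=A^T\vv$. Then $\langle\av_i,\vv\rangle=1$ for $i\in S$, and $\langle\av_i,\vv\rangle<1$ for all other $i$. So $S$ spans a proper face of $\mathcal P$.
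\end{proof}

\section{Conclusion}
\label{sec:conc}

We asked how many Gaussian equations $\ell_1$-minimization needs when the sparse vector may depend on the matrix but has to be computed from it. In the sparse regime, and against stable or low-degree adversaries, the answer is $2k\log(n/k)/\log(4/e)$.

This is about $2.59$ times the weak threshold, so a linear-time adversary already forces most of the cost of a uniform guarantee. It is also strictly less than $2ek\log(n/k)$. Between these two values $\ell_1$-minimization fails on some sparse vectors, but finding their supports requires column degree of order $k$, the same order that exhaustive search needs.

Two questions remain open. Our results require $n/k$ to be large, so they do not give the threshold curve at the moderate values of $m/n$ tabulated in \cite{Sto13}. They also do not exclude an unstable polynomial-time attack for $c_*<c<e$. We conjecture that there is none when $k$ grows as a power of $n$.

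\end{document}
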